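\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\W}{\bs{W}}
\newcommand{\hW}{\hat{\bs{W}}}
\newcommand{\bG}{\bs{\Gamma}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\eps}{\bs{\varepsilon}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{From Three Noise Terms to One: A Short Proof of the\\
Performance Bounds for Common-to-Special Attribute Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common-to-special model of Yang, Xu, Cao and Huang learns personalized
visual attributes by splitting each predictor into a common part, an attribute
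part and a user part. Its main theorem bounds the prediction error and the
estimation error of each part. The original proof compares the noise with the
three penalties separately and relies on Wallace's inequality for chi-square
tails. We give a self-contained proof that needs neither step. Evaluating the
restricted eigenvalue assumption at a single coordinate vector shows that the
claimed bound already exceeds the norm of all the noise the model can fit.
First-order optimality and Markov's inequality then finish the proof. The
constants are unchanged and the failure probability is smaller. The argument
also avoids a step of the original proof that is valid only for orthogonal
features.
\end{abstract}

\section{Introduction}
Personalized attribute learning asks how an individual annotator would judge
properties of an image (like \textit{shiny} or \textit{formal}). Yang, Xu, Cao
and Huang \cite{yang} treat this as a multi-task regression problem with three
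additive components and three sparsity penalties. Their Theorem~1 gives four
high-probability error bounds for the resulting estimator. Our goal is to prove
that theorem as directly as possible. Two things have to be controlled: 1) the
bias caused by the penalties, and 2) the noise.

For 1), the standard tool is the restricted eigenvalue condition of Bickel,
Ritov and Tsybakov \cite{brt}. Lounici et al.\ \cite{lptv} carried it over to
multi-task learning. Chen, Zhou and Ye \cite{chen} and Gong, Ye and Zhang
\cite{gong} applied it to weights with two components, and \cite{yang} extends
the analysis of \cite{gong} to three.

For 2), the proof in \cite{yang}, which is the only one we know of, uses three
lemmas. The first is a decomposability inequality for the norms. The second is a
chi-square tail bound, deduced from Wallace's inequality \cite{wallace} and a
Gaussian tail estimate. The third is an oracle inequality, obtained by splitting
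the noise term into three parts and absorbing each part into its own penalty.

We instead project the noise onto the range of the design. The closest earlier
work is by Dalalyan, Hebiri and Lederer \cite[Proposition~1]{dhl}, who bound the
prediction error of the Lasso by a penalty term plus the norm of the projected
noise. The optimality inequality we use is also known; see Koltchinskii, Lounici
and Tsybakov \cite{klt} and Bellec and Tsybakov \cite[Lemma~1]{bt}. The latter
authors also note that normalizing the columns bounds a restricted eigenvalue
from above, and van de Geer \cite{vdg} studies when the bias of the Lasso
dominates its variance. Our observation is that, with the tuning parameters of
\cite{yang}, the bound on the bias dominates the \textit{entire} projected
noise. Problem 2) then reduces to the size of one Gaussian vector.

This paper makes two contributions:
\begin{itemize}
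\item We prove all four bounds of \cite[Theorem~1]{yang} by one short argument.
It uses no lemma of \cite{yang} and none of the results cited above.
\item The argument is valid for correlated features, where the original proof
has a gap, and it gives a smaller failure probability.
\end{itemize}

\section{Methodology}
We first fix notation and recall the model. We then state the assumption and the
theorem. The proof is in the Appendix.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the
Frobenius norm, and $\norm{\bs{A}}_{1,2}$ for the sum of the Euclidean norms of
the rows of $\bs{A}$. For a column vector, $\norm{\cdot}_{1,2}$ is the $\ell_1$
norm. The index $b\in\{1,2,3\}$ always refers to one of the three components of
the model.

\subsection{Model Formulation}
There are $n_a$ attributes, and attribute $i$ has $n_{u_i}\ge1$ users. Subtask
$(i,j)$, belonging to user $j$ of attribute $i$, has a fixed feature matrix
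$\bs{X}^{(i,j)}\in\mathbb{R}^{n_{ij}\times d}$. As in \cite[Eq.~(1)]{yang},
\textit{every column of every $\bs{X}^{(i,j)}$ has Euclidean norm one}. Put
\[
n_u=\sum_i n_{u_i},\qquad
\tilde n=\Big(\sum_i n_{u_i}^2\Big)^{1/2},\qquad
N=n_u\min_{i,j}n_{ij},\qquad
m=dn_u .
\]
The weight vector of subtask $(i,j)$ is
$\bs{w}^{(i,j)}=\bs{\theta}+\bs{p}^{(i)}+\bs{u}^{(i,j)}\in\mathbb{R}^d$. Let
$\bs{P}$ and $\bs{U}$ be the matrices with columns $\bs{p}^{(i)}$ and
$\bs{u}^{(i,j)}$, and collect the parameters in the triple
\[
\W=(\W_1,\W_2,\W_3)=(\bs{\theta},\bs{P},\bs{U}^\top).
\]
Let $\cX\W$ be the vector obtained by stacking all predictions
$\bs{X}^{(i,j)}\bs{w}^{(i,j)}$. The linear map $\cX$ has rank at most $m$,
because it factors through the $n_u$ vectors $\bs{w}^{(i,j)}\in\mathbb{R}^d$.
The stacked responses are
\[
\bs{y}=\cX\W^*+\eps,\qquad \eps\sim\mathcal{N}(\bs{0},\sigma^2\bs{I}),\quad
\sigma>0,
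\]
and $\hW$ is any solution of
\[
(P1):\qquad \min_{\W}\ \norm{\bs{y}-\cX\W}^2+\Omega(\W),
\qquad \Omega(\W)=\sum_{b=1}^3\lambda_b\norm{\W_b}_{1,2}.
\]
We denote its error by $\bD=\hW-\W^*$.

\subsection{Theoretical Analysis}
Let $S_b$ be the set of indices of the nonzero rows of $\W_b^*$, and let
$s_b\ge|S_b|$. For a triple $\bG$, obtain $\bG^S$ by setting to zero the rows of
each $\bG_b$ outside $S_b$. Given $\beta_1,\beta_2,\beta_3>0$, define the cone
\[
\cC=\big\{\bG:\ \norm{\bG_b-\bG_b^S}_{1,2}\le\beta_b\norm{\bG_b^S}_{1,2}
\ \text{ for } b=1,2,3\big\}.
\]

\begin{asm}\leavevmode
\begin{itemize}
\item[(a)] There are $\kappa_1,\kappa_2,\kappa_3>0$ such that
$\kappa_b\sqrt N\,\norm{\bG_b^S}_F\le\norm{\cX\bG}$ for all $\bG\in\cC$ and
all $b$.
\item[(b)] The error $\bD$ lies in $\cC$.
\end{itemize}
\end{asm}

This is Assumption~1 of \cite{yang}. There, $s_1,s_2,s_3$ are called
$n_\theta,n_p,n_{u,a}$, and the same subscripts are used for $\kappa$ and
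$\beta$. The $\kappa$'s are defined there as minima over $\bG$, that is, as the
best constants in (a). The cone inequalities are postulated there and invoked
for $\bG=\bD$, which is (b). The next section shows that (b) cannot be omitted.

\begin{thm}[Performance Bounds]\label{main}
Let $t>0$ and $\alpha=2\sigma\sqrt{m+t}$. Suppose that
$\lambda_1\ge n_u\alpha$, $\lambda_2\ge\tilde n\alpha$, $\lambda_3\ge\alpha$,
and that Assumption~1(a) holds. Put
\[
\zeta=\sum_{b=1}^3\frac{\lambda_b\sqrt{s_b}}{\kappa_b},\qquad
Z=t-m\log\Big(1+\frac tm\Big),\qquad
\delta(t)=1-\frac{e^{-Z/2}}{\sqrt{2\pi Z}} .
\]
There is an event of probability at least $1-e^{-m-2t}\ge\delta(t)$ on which
every solution of $(P1)$ that satisfies Assumption~1(b) obeys
\begin{align}
\frac1N\norm{\cX\hW-\cX\W^*}^2&\le\Big(\frac{2\zeta}{N}\Big)^2,\label{pred}\\
\norm{\hW_b-\W_b^*}_{1,2}&\le\frac{2(\beta_b+1)\sqrt{s_b}}{\kappa_bN}\,\zeta,
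\qquad b=1,2,3.\label{est}
\end{align}
In particular, under Assumption~1 the four bounds hold simultaneously with
probability at least $\delta(t)$.
\end{thm}

The left sides of \eqref{est} are $\norm{\hat{\bs{\theta}}-\bs{\theta}^*}_1$,
$\norm{\hat{\bs{P}}-\bs{P}^*}_{1,2}$ and
$\norm{\hat{\bs{U}}^\top-\bs{U}^{*\top}}_{1,2}$. Thus the last sentence of the
theorem contains all the conclusions of \cite[Theorem~1]{yang}.

\begin{rem}\label{typo}
We have corrected one misprint. In \cite{yang} the third term of $\zeta$ is
printed with $\lambda_2$, although the derivation given there produces
$\lambda_3$. The printed version follows from ours whenever
$\lambda_3\le\lambda_2$, which includes the smallest permitted tuning
parameters. The next section shows that Theorem~\ref{main} does not hold in
general with the printed $\zeta$.
\end{rem}

\begin{rem}
Let $\bs{X}$ be the block diagonal matrix with blocks $\bs{X}^{(i,j)}$. The
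proof of \cite[Lemma~3]{yang} takes $\norm{\bs{X}^\top\eps}^2/\sigma^2$ to have
the law $\chi^2(m)$. Its variance is $2\norm{\bs{X}^\top\bs{X}}_F^2$, which
exceeds $2m$ unless the columns of every $\bs{X}^{(i,j)}$ are orthogonal. Our
proof uses the orthogonal projection of $\eps/\sigma$ instead, whose squared
norm is chi-square for every design.
\end{rem}

\section{Example}
This section justifies two features of the statement and is not used in the
proof. Take $d=2$, one attribute, two users,
$\bs{X}^{(1,1)}=\bs{X}^{(1,2)}=\bs{I}_2$, $s_b=1$ and $\beta_b=1/2$. For $M>0$
let
\[
\bs{\theta}^*=M\bs{e}_1,\qquad \bs{p}^*=M\bs{e}_2,\qquad
\bs{u}^{*(1,1)}=M\bs{e}_1,\qquad \bs{u}^{*(1,2)}=\bs{0},
\]
where $\bs{e}_1,\bs{e}_2$ is the standard basis. If a triple in $\cC$ lies in
the kernel of $\cX$, then
$\bs{u}^{(1,1)}=\bs{u}^{(1,2)}=-\bs{\theta}-\bs{p}$. The third cone inequality
forces these vectors to vanish. The first two then give
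$|\theta_2|\le|\theta_1|/2\le|\theta_2|/4$, so the triple is zero. By
compactness of the unit sphere of $\cC$, Assumption~1(a) holds with constants
that depend neither on $M$ nor on the $\lambda_b$.

\paragraph{The role of Assumption 1(b).}
Let $\lambda_1>\lambda_2$. If $\bs{\theta}\ne\bs{0}$, replacing
$(\bs{\theta},\bs{p})$ by $(\bs{0},\bs{\theta}+\bs{p})$ keeps the predictions
and lowers the penalty. Hence $\hat{\bs{\theta}}=\bs{0}$ and
$\norm{\hat{\bs{\theta}}-\bs{\theta}^*}_1=M$ for every noise vector. For large
$M$ this violates \eqref{est}, so (a) alone does not suffice.

\paragraph{The third term of $\zeta$.}
Let $\lambda_1=\lambda_2$. Splitting $\hat{\bs{\theta}}+\hat{\bs{p}}$ into its
two coordinates gives a solution with $\hat{\bs{\theta}}\in\mathbb{R}\bs{e}_1$
and $\hat{\bs{p}}\in\mathbb{R}\bs{e}_2$. Its residual has norm at most
$\norm{\bs{y}}$, so optimality forces $\hat{\bs{U}}=\bs{0}$ whenever
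$\lambda_3>2\norm{\bs{y}}$. In that case $\bD\in\cC$ and
$\norm{\bD_3}_{1,2}=M$. The printed $\zeta$ depends neither on $M$ nor on
$\lambda_3$. Taking first $M$ and then $\lambda_3$ large, the printed bound
fails for this solution with probability arbitrarily close to one.

\section{Conclusion}
The performance bounds for the common-to-special model follow from one test
vector, one optimality inequality and one use of Markov's inequality. The reason
is that the prescribed level $\alpha$ has the order of the noise in a full
$m$-dimensional least squares fit. The argument is specific to such tuning, and
we make no claim about tuning parameters that grow only logarithmically with the
dimension.

\section{Appendix}
\subsection{Proof of the main result}
Let $\Pi$ be the orthogonal projection onto the range of $\cX$. The event in
Theorem~\ref{main} is $\cE=\{\norm{\Pi\eps}\le\sqrt2\,\alpha\}$.

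\begin{lem}\label{noise}
$\mathbb{P}(\cE)\ge1-e^{-m-2t}\ge\delta(t)$.
\end{lem}

\begin{proof}
The variable $Q=\norm{\Pi\eps}^2/\sigma^2$ is a sum of $k\le m$ squares of
independent standard Gaussians, so $\mathbb{E}e^{Q/4}=2^{k/2}\le e^m$. By
Markov's inequality, $\mathbb{P}(\cE^c)=\mathbb{P}(Q>8(m+t))\le e^{-m-2t}$.
Since $0<Z<t<e^t$ and $2\pi<e^2$, we have
$\sqrt{2\pi Z}\,e^{Z/2}\le e^{1+t}\le e^{m+2t}$, which is the second inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Put $r=\norm{\cX\bD}$ and $R=\zeta/\sqrt N$. For every $\bG\in\cC$, the
Cauchy--Schwarz inequality and Assumption~1(a) give
\begin{equation}\label{re}
\norm{\bG_b^S}_{1,2}\le\frac{\sqrt{s_b}}{\kappa_b\sqrt N}\norm{\cX\bG},
\qquad\text{and hence}\qquad
\Omega(\bG^S)\le R\,\norm{\cX\bG}.
\end{equation}
It suffices to show that $r\le2R$ on $\cE$. Indeed, this is \eqref{pred}, and
\eqref{est} follows from it by \eqref{re}, because $\bD\in\cC$ gives
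$\norm{\bD_b}_{1,2}\le(\beta_b+1)\norm{\bD_b^S}_{1,2}$. We may assume $r>0$.
Then $\cC\ne\{\bs{0}\}$, so some $S_b$ is nonempty.

\smallskip
\textit{Step 1: $\alpha\le R$.}
Let $\bG$ have a single nonzero entry, equal to $1$, in a row of $\bG_b$ indexed
by $S_b$. Then $\bG=\bG^S\in\cC$. Each subtask affected by this entry
contributes one unit column to $\cX\bG$. So for $b=1,2,3$ the norm
$\norm{\cX\bG}$ equals, respectively, $\sqrt{n_u}\le n_u$,
$\sqrt{n_{u_i}}\le\tilde n$ for some $i$, and $1$. By the choice of $\lambda_b$
and \eqref{re},
\[
0<\alpha\norm{\cX\bG}\le\lambda_b=\Omega(\bG^S)\le R\,\norm{\cX\bG}.
\]

\textit{Step 2: $r\le2R$.}
For $0<h<1$, compare $\hW$ with $\hW-h\bD=(1-h)\hW+h\W^*$ in $(P1)$. As $\Omega$
is convex,
\[
\norm{\eps-\cX\bD}^2\le\norm{\eps-\cX\bD+h\cX\bD}^2
+h\big(\Omega(\W^*)-\Omega(\hW)\big).
\]
Expanding, dividing by $h$ and letting $h\to0$ gives
\[
2r^2\le2\langle\eps,\cX\bD\rangle+\Omega(\W^*)-\Omega(\hW).
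\]
On $\cE$, Step~1 gives
$\langle\eps,\cX\bD\rangle=\langle\Pi\eps,\cX\bD\rangle\le\sqrt2\,Rr$. Moreover
$\W^*=\hW^S-\bD^S$, so by the triangle inequality and \eqref{re},
\[
\Omega(\W^*)\le\Omega(\hW^S)+\Omega(\bD^S)\le\Omega(\hW)+Rr .
\]
Therefore $2r^2\le(2\sqrt2+1)Rr\le4Rr$, that is, $r\le2R$. Together with
Lemma~\ref{noise}, this proves the theorem.
\end{proof}

\end{document}
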